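# Sequential tests for forecast calibration without randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a predictive distribution has atoms, or an ensemble is tied with the observation, the probability integral transform and the rank are randomized, and so are the e-values computed from them. Averaging over the randomization gives e-values which are reproducible and can grow much faster. We show that they lose validity under optional stopping, for the sequential notion of calibration of Arnold, Henzi and Ziegel. For bets fixed in advance, the worst-case probability of crossing a boundary $(b_t)$ is exactly $1-\prod_t(1-1/b_t)$ whenever this number is at most $1/2$, as if every look were an independent test. No other test avoids a correction. Against a known regular alternative for which averaging raises the optimal growth rate to $\Gamma$, the least expected sample size at level $\alpha$ is $\{\log(1/\alpha)+\frac12\log\log(1/\alpha)\}/\Gamma+O(1)$. For ranks, we determine for every iid alternative whether the second term is present.

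## 1 Introduction

Calibration of probabilistic forecasts is usually assessed through the probability integral transform (PIT), or through the rank of the observation in an ensemble. Arnold et al. (2023) call one-step-ahead forecasts calibrated if each PIT is uniform given the earlier PITs. They test this hypothesis with a product of e-values, which by Ville's inequality may be compared with $1/\alpha$ at all times.

For precipitation, counts and binary events, the PIT involves auxiliary random numbers. Consider a forecaster in a dry region, where on most days all ensemble members and the observation equal zero. On these days the rank is pure noise. It dilutes the evidence from the other days, and two analysts with the same data obtain different e-values. The obvious remedy is to average the e-value over the random numbers. The average is again an e-value at each fixed time, and by Jensen's inequality its expected logarithm is at least as large. May the forecaster still monitor it continuously? If not, how fast can any valid test reject?

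This article answers both questions. Section 2 reviews related work, and Section 3 restates calibration in terms of the non-randomized data. Section 4 contains the two main results. Theorem 4.2 shows that Ville's inequality has to be replaced by Šidák's correction over all looks. Theorem 4.3 determines the optimal expected sample size up to a bounded term, among all sequential tests, randomized or not. Section 5 gives examples, and proofs are in Appendix A.

## 2 Related literature

Czado et al. (2009) average over the randomization to obtain a PIT histogram for count data. Averaging is also the standard way of derandomizing an e-value at a fixed sample size (Ramdas and Wang, 2025).

The closest sequential results concern exchangeability. Vovk et al. (2022, Section 9.3) note that an average of conformal test martingales over independent runs need not be a test martingale. Vovk et al. (2025) show that products of conformal e-values can violate Ville's inequality, and they exploit a reversal of time, as Example 3.1 below does. Choe and Ramdas (2026) restore validity across filtrations by applying an adjuster to the running maximum, and prove that adjusters are in a sense necessary for lifting arbitrary e-processes. That result concerns a class of transformations. Our lower bound holds for every test of one given hypothesis. Ming et al. (2026) extend Ville's inequality to demi-supermartingales, whereas Theorem 4.2 gives the sharp bound for a class of products where it fails.

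For a simple null and a simple alternative, the optimal expected sample size is $\log(1/\alpha)$ divided by the Kullback–Leibler divergence, up to a bounded overshoot (Wald, 1947). Agrawal and Ramdas (2025) and Ram and Ramdas (2026) study first-order analogues for composite iid nulls. A term $\frac12\log\log(1/\alpha)$ is familiar as the cost of an unknown parameter in the alternative (Pollak, 1978). Here the alternative is known, and the term is caused by the dependence which the null permits.

Our growth rate is the maximum of the population version of Turnbull's (1976) log-likelihood for interval-censored data. Lemma A.1 is a form of the coarsening at random representation of Gill et al. (1997).

## 3 Probabilistic calibration

Let $F_t$ be a predictive distribution function for $Y_{t+1}$, $t\in\mathbb N$. Let $V=(V_t)$ be iid $\mathrm{UNIF}(0,1)$ and independent of all forecasts and observations. We write $|I|$ for the length of an interval $I$.

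**Definition 3.1.** The *PIT interval* is $I_t=[F_t(Y_{t+1}-),F_t(Y_{t+1})]$, and the *PIT* is $Z_t=\min I_t+V_t|I_t|$.

For an ensemble of size $m$, divide $[0,1]$ into $m+1$ *cells* of equal length. If $k$ members are below the observation and $j$ are equal to it, let $I_t$ be the union of the cells $k+1,\dots,k+j+1$, and define $Z_t$ as before. The randomized rank is the index of the cell containing $Z_t$. We call this the *rank setting*. There, all intervals are unions of cells and all densities are taken constant on cells.

In either setting, every law of $(I_t)$ can occur: take $Y_{t+1}=0$ and forecasts supported on $\{-1,0,1\}$.

**Definition 3.2.** The hypothesis $\mathcal H$ consists of all laws of $(I_t)$ under which $(Z_t)$ is iid $\mathrm{UNIF}(0,1)$. Its subset $\mathcal H_{\mathrm{cond}}$ consists of the laws under which each $Z_t$ is uniform given $I_1,\dots,I_{t-1}$.

Thus $\mathcal H$ is probabilistic or rank calibration at lag 1 in the sense of Arnold et al. (2023, Definition 3.4). Forecasts which equal the true conditional distribution, given information that includes the past data, satisfy $\mathcal H_{\mathrm{cond}}$. For continuous forecasts the two hypotheses coincide, but in general they do not.

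**Example 3.1.** Fix $a_1,\dots,a_T\in(0,1)$. Let $(U_t)$ be iid uniform, and let $\nu$ be the last $t\le T$ with $U_t\le a_t$, or zero if there is none. Put
$$
I_t=[0,1]\quad(t<\nu\text{ or }t>T),\qquad I_t=[0,a_t]\quad(t=\nu),\qquad I_t=[a_t,1]\quad(\nu<t\le T).
$$
Given $\nu$, the $U_t$ are independent and uniform on the intervals $I_t$. Hence $(Z_t)$ has the law of $(U_t)$, and the law of $(I_t)$ belongs to $\mathcal H$. These intervals arise from probability forecasts for binary events, and the forecasts are the correct conditional probabilities when time is read backwards from $T$.

## 4 E-values

### 4.1 Averaged e-values in sequential settings

Let $e_t=\prod_{s\le t}f_s(Z_s)$, where each *bet* $f_s$ is a density on $[0,1]$ which may depend on $Z_1,\dots,Z_{s-1}$. The *averaged e-value* is
$$
\bar e_t=\mathbb E(e_t\mid I_1,\dots,I_t).
$$
It is the mean of $e_t$ over the box $I_1\times\dots\times I_t$, and can be computed from the data alone. Write $\bar f(I)$ for the mean of $f$ over $I$, with $\bar f(\{z\})=f(z)$. For bets fixed in advance, $\bar e_t=\prod_{s\le t}\bar f_s(I_s)$.

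**Proposition 4.1.** *Under $\mathcal H_{\mathrm{cond}}$, the process $(\bar e_t)$ is a martingale. For $P\in\mathcal H$ we have $\mathbb E_P\bar e_t=1$, so that for all positive $b_t$,*
$$
P(\bar e_t\ge b_t\text{ for some }t)\le\sum_t1/b_t.\tag{1}
$$

### 4.2 Boundary crossing probabilities

The union bound (1) ignores that successive e-values share almost all their factors. Nevertheless, it can hardly be improved. For a horizon $T\le\infty$ and a boundary with values $b_t\in(1,\infty)$, let
$$
s(b)=1-\prod_{t\le T}(1-1/b_t).
$$
This is the overall level of independent tests at the levels $1/b_t$, as in the correction of Šidák (1967).

**Theorem 4.2.**

*(i) Let $E_1,E_2,\dots$ be non-negative with $\mathbb E\prod_{t\in\Lambda}E_t\le1$ for every finite $\Lambda\subset\mathbb N$. If $s(b)\le1/2$, then*
$$
P(E_1\cdots E_t\ge b_t\text{ for some }t\le T)\le s(b).
$$
*In particular, this bound holds for $(\bar e_t)$ under every $P\in\mathcal H$ if the bets are fixed in advance.*

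*(ii) For every boundary there are bets, fixed in advance, such that in the PIT setting*
$$
\sup_{P\in\mathcal H}P(\bar e_t\ge b_t\text{ for some }t\le T)\ge s(b).
$$

For adaptive bets the worst case therefore lies between $s(b)$ and $\sum_t1/b_t\le-\log(1-s(b))$. A boundary gives a non-trivial guarantee for all averaged e-values if and only if $\sum_t1/b_t<\infty$. The constant boundary $1/\alpha$ also fails for bets used in practice.

**Example 4.1.** Arnold et al. (2023, Section 4.3) bet with the empirical rank frequencies, adding one artificial observation per rank. This is Laplace's rule, so $e_t$ is the average of $\prod_{s\le t}f(Z_s)$ over a uniform prior on the cell probabilities of $f$. Then $\bar e_t$ is the same average of $\prod_{s\le t}\bar f(I_s)$, and complete ties $I_s=[0,1]$ drop out.

Choose $k$ with $(m+1)^k/\binom{k+m}{m}\ge1/\alpha$. Draw iid uniform ranks, and find the last of the first $n$ blocks of length $k$ in which all ranks equal one. If there is such a block, replace all ranks before it by complete ties. The choice of block does not involve the erased ranks, so the resulting law lies in $\mathcal H$. At the end of the block, $\bar e_t\ge1/\alpha$. The type one error is thus at least $1-\{1-(m+1)^{-k}\}^n$, which tends to one as $n\to\infty$.

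### 4.3 The optimal expected sample size

A better test might recognize the artificial runs of ties in these examples and so avoid any correction. We show that this is impossible.

A *level $\alpha$ test* is a stopping time $\tau$ for the filtration $\sigma(V,I_1,\dots,I_t)$ with $P(\tau<\infty)\le\alpha$ for all $P$ in the null hypothesis. Under the alternative, let the intervals be iid with law $Q$. Write $N_\alpha(\mathcal H)$ and $N_\alpha(\mathcal H_{\mathrm{cond}})$ for the infimum of $\mathbb E_Q\tau$ over the level $\alpha$ tests of the two hypotheses. These tests may be tailored to $Q$.

Suppose that the PIT has density $q$ under $Q$, and put
$$
\ell=\log(1/\alpha),\qquad D=\int_0^1q\log q,\qquad \Gamma=\sup_f\mathbb E_Q\log\bar f(I),\tag{2}
$$
where $f$ ranges over densities. By Wald's bound, tests which see only the randomized PITs need at least $\ell/D$ observations on average. Jensen's inequality gives $\Gamma\ge\mathbb E_Q\log\bar q(I)\ge D$. For finite $D$, the last inequality is strict unless $q$ is almost surely constant on $I$.

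**Definition 4.1.** In the rank setting, $Q$ is *regular* if $Q(I=C)>0$ for every cell $C$. In the PIT setting, $Q$ is *regular* if its restriction to one-point intervals is equivalent to Lebesgue measure, and the supremum in (2) is attained by some $f$ with $\log f$ bounded.

**Theorem 4.3.** *Let $Q$ be regular with $D>0$. As $\alpha\to0$,*
$$
N_\alpha(\mathcal H_{\mathrm{cond}})=\frac{\ell}{\Gamma}+O(1),\qquad N_\alpha(\mathcal H)=\frac{\ell+\kappa\log\ell}{\Gamma}+O(1),\tag{3}
$$
*where $\kappa=1/2$ if $\Gamma>D$, and $\kappa=0$ if $\Gamma=D$. For $\kappa=1/2$, the expansion for $\mathcal H$ is attained by*
$$
\tau=\inf\Big\{t:\prod_{s\le t}\bar f(I_s)\ge\frac{4\sqrt r}{\alpha}\exp\Big(\frac{|t-r|}{\sqrt r}\Big)\Big\},\qquad r=\ell/\Gamma,\tag{4}
$$
*where $f$ is a maximizer in (2).*

Hence the additional term appears exactly when averaging improves the growth rate. In that case no e-process for $\mathcal H$ is bounded below by a positive constant times $\prod_{s\le t}\bar f(I_s)$, even $Q$-almost surely.

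For ranks, regularity can be dropped. The supremum in (2) is then always attained, and by strict concavity $g(I)=\bar f(I)$ is the same for all maximizers whenever $Q(I)>0$. Call a cell *ambiguous* if it lies in two intervals of positive $Q$-probability with different values of $g$.

**Proposition 4.4.** *In the rank setting, (3) holds for every $Q$ with $D>0$. Here $\kappa=0$ if some maximizer in (2) vanishes on all ambiguous cells, and $\kappa=1/2$ otherwise.*

*Remark.* If the pairs of forecasts and observations are iid under the alternative, the lower bounds also hold for tests which see these pairs. Under any law in the null, attach to each interval a pair drawn from its conditional law under the alternative, or any compatible pair where that law is undefined. A test based on the pairs then becomes a randomized test based on the intervals.

*Remark.* For ranks, the leading term can be attained without knowing $Q$. The e-values of Example 4.1 satisfy $e_t\ge(t+1)^{-m}\prod_{s\le t}f(Z_s)$ for all $f$, and averaging preserves this inequality, as in Cover and Ordentlich (1996). The boundary $b_t=t(t+1)/\alpha$ is valid by (1). Wald's identity and Jensen's inequality then give $\mathbb E_Q\tau\le\ell/\Gamma+O(\log\ell)$.

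## 5 Examples

**Dry days.** Suppose that a complete tie occurs with probability $1-p\in(0,1)$. Otherwise there is no tie, and the rank has a positive, non-uniform density $f$. Then $Q$ is regular, and
$$
\Gamma=p\int f\log f,\qquad D=\int(1-p+pf)\log(1-p+pf)<\Gamma.
$$
So $\kappa=1/2$, however rare the ties are. As $p\to0$, the ratio $\Gamma/D$ is of order $1/p$. For $p=0.2$ and $f$ equal to $1/2$ and $3/2$ on the two halves of $[0,1]$, we get $\Gamma\approx0.0262$ and $D\approx0.0050$. To first order, randomization multiplies the required sample size by about five.

**Censored forecasts.** Let $F_t$ be supported on $[0,\infty)$ and continuous apart from an atom of size $p_t$ at zero, where the $p_t$ are iid with support $[0,1]$. Suppose that, given the forecasts, the outcomes are independent with distribution functions $\Psi\circ F_t$. Here $\Psi$ has a non-uniform density $f$ on $[0,1]$ with $\log f$ bounded. Then $Q$ has density $\bar f$ with respect to the calibrated law obtained for $f=1$, so $f$ is a maximizer by Jensen's inequality, and $Q$ is regular. Equality $\Gamma=D$ would make $\bar f(I)$ a function of $Z$, by (6) below, and this would force $f$ to be constant. Thus $\kappa=1/2$ whenever the PIT is non-uniform.

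**An irregular alternative.** Let $m=2$, and let $I$ equal $[0,2/3]$ or $[1/3,1]$ with equal probability. Then $\Gamma=\log(3/2)>D=\frac12\log(9/8)$, but $g$ is constant and $\kappa=0$. So the criterion of Theorem 4.3 needs a regularity condition.

## 6 Discussion

For discrete forecasts, it matters whether calibration is defined conditionally on past PITs or on past PIT intervals. Under the second definition, e-values can be averaged and monitored without correction. Under the first, the same growth rate is available, but a constant threshold can have worst-case type one error equal to one. For the alternatives identified above, every test then pays $\frac12\log\log(1/\alpha)$ in log-evidence. An analysis which averages over ties, or skips completely tied days, should therefore state which hypothesis it tests.

We have not determined the exact crossing probability for adaptive bets, or the second-order term for unknown alternatives. The lower bound in Theorem 4.3 uses null laws which contain untied observations, so it does not cover a null restricted to binary outcomes. Calibration at lag $h>1$ is a weaker requirement than $\mathcal H$, so our lower bounds apply to it but need not be sharp.

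## A Proofs of theoretical results

### A.1 Boundary crossing probabilities

*Proof of Proposition 4.1.* Under $\mathcal H$, $\mathbb E\bar e_t=\mathbb Ee_t=1$, and (1) follows from Markov's inequality. Under $\mathcal H_{\mathrm{cond}}$, $Z_t$ is uniform given $(I_s,V_s)_{s<t}$. Hence
$$
\mathbb E(\bar e_t\mid I_1,\dots,I_{t-1})=\mathbb E(e_t\mid I_1,\dots,I_{t-1})=\mathbb E(e_{t-1}\mid I_1,\dots,I_{t-1})=\bar e_{t-1}.\qquad\square
$$

*Proof of Theorem 4.2.* It suffices to treat finite $T$.

(i) Put $a_t=1/b_t$, $\pi_t=\prod_{s\le t}(1-a_s)$, $o_t=a_t/(1-a_t)$ and $\mu_{s,t}=\sum_{j=s}^{t-1}o_j$. Since
$$
1+\sum_{j\le T}o_j\le\prod_{j\le T}(1+o_j)=1/\pi_T\le2,
$$
all $\mu_{s,t}$ lie in $[0,1]$. Define polynomials by $L_0=0$ and
$$
L_t(x)=L_{t-1}(x)+a_t\pi_{t-1}\,x_t\prod_{s<t}\{\mu_{s,t}+(1-\mu_{s,t})x_s\}.
$$
They have non-negative coefficients, are affine in each variable, and satisfy $L_t(\mathbf 1)=1-\pi_t$. The assumption therefore gives $\mathbb EL_T(E_1,\dots,E_T)\le s(b)$.

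We claim that
$$
\partial_sL_t(\mathbf 1)=\pi_t\,\mu_{s,t+1},\qquad s\le t.\tag{5}
$$
For $t=s$, this is the identity $a_s\pi_{s-1}=\pi_so_s$. For $t>s$, induction gives
$$
\partial_sL_t(\mathbf 1)=\pi_{t-1}\mu_{s,t}+a_t\pi_{t-1}(1-\mu_{s,t})=\pi_t\mu_{s,t}+\pi_to_t,
$$
which proves (5).

At the point $x^*=(1,\dots,1,b_t)$ we have $L_t(x^*)=1$ and $b_t\,\partial_tL_t(x^*)=\pi_{t-1}$. For $s<t$, equation (5) yields
$$
\partial_sL_t(x^*)=\pi_{t-1}\mu_{s,t}+\pi_{t-1}(1-\mu_{s,t})=\pi_{t-1}.
$$
As the coefficients are non-negative, $\log L_t$ is a convex function of $(\log x_1,\dots,\log x_t)$. Its tangent plane at $x^*$ gives
$$
L_t(x)\ge(x_1\cdots x_t/b_t)^{\pi_{t-1}},\qquad x\in(0,\infty)^t.
$$
So $E_1\cdots E_t\ge b_t$ implies $L_T\ge L_t\ge1$, and Markov's inequality proves the bound. For fixed bets and $P\in\mathcal H$, the assumption holds because $\mathbb E\prod_{t\in\Lambda}\bar f_t(I_t)=\mathbb E\prod_{t\in\Lambda}f_t(Z_t)=1$.

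(ii) Take $f_t=b_t\mathbf 1_{[0,a_t]}$ and the law of Example 3.1. If $\nu\ge1$, then $\bar e_\nu=b_\nu$, and $P(\nu\ge1)=s(b)$. $\square$

### A.2 Representation of the alternative

From now on, $Q$ is as in Theorem 4.3 or Proposition 4.4. We use the same symbol for a law on intervals and for its iid product. Let $f$ be a maximizer in (2), with $\log f$ bounded in the PIT setting. For ranks, a maximizer exists by compactness. Put $g=\bar f$.

**Lemma A.1.** *There is a law $P_0$ on intervals under which $Z$ is uniform and $dQ=g\,dP_0$.*

*Proof.* In the PIT setting, let $u$ be a bounded Borel function, and differentiate the objective along $(f+\varepsilon u)/(1+\varepsilon\int u)$ at $\varepsilon=0$. This gives $\mathbb E_Q(\bar u/g)=\int u$, so $dP_0=dQ/g$ has the required properties.

For ranks, $g>0$ on the support of $Q$. The one-sided derivative towards the uniform density on a cell $C$ gives
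$$
w(C):=\sum_{I\supset C,\ Q(I)>0}\frac{Q(I)}{|I|\,g(I)}\le1.
$$
Since $\int fw=1$, the density $f$ vanishes on cells with $w(C)<1$. Take $P_0=Q/g+\sum_C(1-w(C))|C|\,\delta_C$. Then $Z$ has density $w+(1-w)=1$, and $g$ vanishes on the added atoms. $\square$

Let $K_z$ be the law of $I$ given $Z=z$ under $P_0$, chosen to be concentrated on intervals containing $z$. For ranks, we ignore cell boundaries, and $K_z(I)=P_0(I)\mathbf 1\{z\in I\}/|I|$ depends only on the cell of $z$. By Lemma A.1, $q(z)=\int g\,dK_z$, and so
$$
\Gamma-D=\int_0^1\Big\{\int g\log g\,dK_z-q(z)\log q(z)\Big\}\,dz.\tag{6}
$$

**Lemma A.2.** *In the cases where $\kappa=1/2$ is asserted, there are a set $A\subset[0,1]$, numbers $\eta,\delta>0$ and a function $\varphi$ from intervals to $[-1,1]$ with the following properties.*

*(a) For $z\in A$, the law of $\log g$ under $K_z(\,\cdot\mid g>0)$ gives mass at most $1-\eta$ to every closed interval of length $\eta$.*

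*(b) $\mathbb E_Q\varphi=3\delta$, and $\int\varphi\,dK_z\le0$ for $z\notin A$.*

*Proof.* Suppose that $Q$ is regular, so that $g>0$, and that $\Gamma>D$. By (6), $g$ is non-degenerate under $K_z$ for a set of $z$ of positive measure. So for small $\eta$, the set $A$ of all $z$ with the property in (a) has positive measure. Let $\varphi(I)$ indicate that $I$ is a single point of $A$, or for ranks a single cell in $A$. Regularity gives (b).

For Proposition 4.4, let $A$ be the union of the ambiguous cells. Then (a) holds for small $\eta$. Suppose that $Q=\int K_z\,\tilde f(z)\,dz$ for a density $\tilde f$ vanishing on $A$. By the formula for $K_z$, the mean of $\tilde f$ over $I$ equals $g(I)$ whenever $Q(I)>0$. So $\tilde f$ is a maximizer, contrary to the assumption. Hence $Q$ lies outside the convex hull of the finitely many laws $K_z$, $z\notin A$. A separating affine functional, suitably scaled, gives $\varphi$. If all cells are ambiguous, take $\varphi=1$. $\square$

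Let $B$ bound $|\log g|$ on $\{g>0\}$, and put
$$
S_t=\sum_{s\le t}\log g(I_s),\qquad\sigma_c=\inf\{t\ge0:S_t\ge c\},\quad c\ge0.
$$
Under $Q$, this is a random walk with bounded increments and drift $\Gamma$. Wald's identity gives
$$
c/\Gamma\le\mathbb E_Q\sigma_c\le(c+B)/\Gamma.\tag{7}
$$
Below, constants $C_i$ depend only on $Q$.

### A.3 Lower bounds

The law $P_0$ belongs to $\mathcal H_{\mathrm{cond}}$, and the likelihood ratio at time $\sigma_c$ is at most $e^{c+B}$. So every level $\alpha$ test of either hypothesis satisfies
$$
Q(\tau\le\sigma_c)\le\alpha e^{c+B}.\tag{8}
$$
For $\mathcal H$, the next lemma gains a factor $\sqrt c$. It constructs a calibrated law which gives that much more weight to the crossing paths, by choosing suitable PITs after the crossing.

**Lemma A.3.** *Under the conclusions of Lemma A.2, every level $\alpha$ test of $\mathcal H$ satisfies*
$$
Q(\tau\le\sigma_c)\le C_1\big(\alpha e^c/\sqrt c+e^{-\delta^2c/(4B)}\big),\qquad c>0.
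$$

*Proof.* By enlarging $C_1$, we may assume $c>B$. Put $\sigma=\sigma_c$ and $n=\lceil c/B\rceil-1$, so that $\sigma>n\ge c/(2B)$. Let
$$
G=\Big\{\sum_{s\le n}\varphi(I_s)\ge2\delta n\Big\}.
$$
Hoeffding's inequality gives $Q(G^c)\le e^{-\delta^2n/2}$.

Under $P_0$, attach to the intervals $I_t$ conditionally independent uniform points $U_t\in I_t$, independently of the randomization $V$ used by the test. Then $U=(U_t)$ is iid uniform. Given $U=\mathbf z$, the intervals are independent with laws $K_{z_t}$. Denote this conditional law by $K_{\mathbf z}$.

*Step 1: an event in the future.* Let $\psi(z)=\int\sqrt g\,dK_z$. Since $\mathbb E_{P_0}g=1$ and $\Gamma>0$, we have $\theta:=\int\psi=\mathbb E_{P_0}\sqrt g<1$. Put $d=2/(1-\theta)$ and
$$
M_t=\Big\{\mathbf z:\sum_{j\ge0}\ \prod_{s=t+1}^{t+j}\psi(z_s)\le d\Big\}.
$$
This set depends only on the coordinates after $t$. By Markov's inequality, $P_0(U\in M_t)\ge1/2$. Define
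$$
\mathcal E=G\cap\{\sigma<\infty,\ U\in M_\sigma\},\qquad\rho(\mathbf z)=P_0(\mathcal E\mid U=\mathbf z)=\sum_{t>n}K_{\mathbf z}(G,\sigma=t)\,\mathbf 1_{M_t}(\mathbf z).
$$

*Step 2: $\rho(\mathbf z)\le C_2/\sqrt c$ for all $\mathbf z$.* If fewer than $\delta n$ of $z_1,\dots,z_n$ lie in $A$, then (b) and Hoeffding's inequality give $\rho(\mathbf z)\le K_{\mathbf z}(G)\le e^{-\delta^2n/2}$, which suffices.

Otherwise we use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if independent real variables $\xi_s$ give mass at most $p_s$ to each closed interval of length $\eta$, then their sum gives mass at most $C_0\{\sum_s(1-p_s)\}^{-1/2}$ to each such interval, with $C_0$ universal. Conditioning on $S_t>-\infty$ preserves the independence of the increments. Hence (a) implies
$$
K_{\mathbf z}(x\le S_t\le x+1)\le C_3/\sqrt n,\qquad t\ge n,\ x\in\mathbb R.\tag{9}
$$

Let $t_0$ be the smallest $t>n$ with $\mathbf z\in M_t$. If there is none, then $\rho(\mathbf z)=0$. Put
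$$
R=\sup_{j\ge0}\sum_{s=t_0+1}^{t_0+j}\log g(I_s).
$$
Bounding the supremum by a sum shows that $e^{R/2}$ has mean at most $d$ under $K_{\mathbf z}$. So $R$ has mean at most $2\log d$. On $\{t_0\le\sigma<\infty\}$ we have
$$
c-B-R\le S_{t_0-1}<c.
$$
Under $K_{\mathbf z}$, the variables $R$ and $S_{t_0-1}$ are independent. Thus (9) gives
$$
\rho(\mathbf z)\le K_{\mathbf z}(t_0\le\sigma<\infty)\le C_3(1+B+2\log d)/\sqrt n.
$$

*Step 3: a calibrated law.* Put $\beta=\sqrt c/C_2$, so that $\beta\rho\le1$. Let $P'$ be $\beta$ times the image of $P_0(\,\cdot\cap\mathcal E)$ under the map which reports
$$
\big(I_1,\dots,I_\sigma,\{U_{\sigma+1}\},\{U_{\sigma+2}\},\dots\big).
$$
The event $\mathcal E\cap\{\sigma=t\}$ is determined by $I_1,\dots,I_t$ and $(U_s)_{s>t}$. Given these variables, $(U_1,\dots,U_t)$ is uniform on $I_1\times\dots\times I_t$. Randomizing the reported intervals therefore reproduces the law of $U$ on $\mathcal E$. So under $P'$, the PIT sequence has density $\beta\rho$ with respect to the iid uniform law.

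Let $P''$ be the measure on sequences of one-point intervals $(\{z_t\})$ with density $1-\beta\rho(\mathbf z)$. Then $P=P'+P''$ is a probability measure in $\mathcal H$. In the rank setting, $M_t$ and $\rho$ depend only on cells, and we report cells in place of points in both $P'$ and $P''$.

*Step 4: change of measure.* The event $G\cap\{\tau\le\sigma=t\}$ depends only on $V$ and $I_1,\dots,I_t$. It is therefore independent of $\{U\in M_t\}$ under $P_0$. Consequently,
$$
\alpha\ge P(\tau<\infty)\ge\beta P_0(\mathcal E,\tau\le\sigma)\ge\frac\beta2P_0(G,\tau\le\sigma<\infty)\ge\frac\beta2e^{-c-B}Q(G,\tau\le\sigma).
$$
Together with the bound on $Q(G^c)$, this proves the lemma. $\square$

*Proof of the lower bounds in (3).* For every integer $k\ge1$,
$$
\sigma_k-\tau\le\sum_{j=1}^k(\sigma_j-\sigma_{j-1})\mathbf 1\{\tau\le\sigma_j\}.
$$
Under $Q$, each $\sigma_j-\sigma_{j-1}$ is stochastically at most $\sigma_1$, by the strong Markov property. Hoeffding's inequality shows that $\sigma_1$ has a finite second moment. By (7) and the Cauchy–Schwarz inequality,
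$$
\mathbb E_Q\tau\ge k/\Gamma-C_4\sum_{j=1}^kQ(\tau\le\sigma_j)^{1/2}.
$$
For $k=\lfloor\ell\rfloor$, the sum is bounded uniformly in $\alpha$ by (8). This gives the lower bound $\ell/\Gamma-O(1)$ for both hypotheses.

If $\kappa=1/2$, take $k=\lfloor\ell+\frac12\log\ell\rfloor$ with $\ell\ge1$. For $1\le j\le k$,
$$
\alpha e^j/\sqrt j\le e^{j-k}\sqrt{(k+1)/j}\le e^{j-k}\sqrt{k-j+2}.
$$
By Lemma A.3, the sum is again bounded, uniformly over $\alpha$ and over all level $\alpha$ tests of $\mathcal H$. $\square$

### A.4 Upper bounds

*The hypothesis $\mathcal H_{\mathrm{cond}}$.* The test $\sigma_\ell$ has level $\alpha$ by Proposition 4.1 and Ville's inequality, and (7) bounds its mean.

*The case $\kappa=1/2$.* Let $\alpha$ be so small that $\sqrt r\ge\max(1,2/\Gamma)$. The test (4) has level $\alpha$ by (1), because
$$
\sum_te^{-|t-r|/\sqrt r}\le2(1+\sqrt r)\le4\sqrt r.
$$
Put $c=\ell+\log(4\sqrt r)$. The test has stopped by the time $S_t-\Gamma t/2$ reaches $c+\sqrt r$, so $\mathbb E_Q\tau=O(r)$. The overshoot satisfies
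$$
0\le S_\tau-c-|\tau-r|/\sqrt r\le B+1.\tag{10}
$$
Since $\Gamma r=\ell$, it follows that
$$
\Gamma|\tau-r|\le|S_\tau-\Gamma\tau|+\log(4\sqrt r)+B+1+\tfrac12\Gamma|\tau-r|.
$$
Wald's second identity gives $\mathbb E_Q(S_\tau-\Gamma\tau)^2\le B^2\mathbb E_Q\tau=O(r)$. Hence $\mathbb E_Q|\tau-r|=O(\sqrt r)$. Taking expectations in (10) yields $\Gamma\,\mathbb E_Q\tau=\ell+\frac12\log\ell+O(1)$.

*The case $\kappa=0$ in Theorem 4.3.* Here $\log q$ is bounded and $D=\Gamma$. The test which stops when $\prod_{s\le t}q(Z_s)\ge1/\alpha$ has level $\alpha$ under $\mathcal H$ and mean $\ell/\Gamma+O(1)$.

*The case $\kappa=0$ in Proposition 4.4.* Choose $f$ to vanish on the ambiguous cells. Let $\tau=\sigma_\ell$ if all intervals up to that time have positive $Q$-probability, and $\tau=\infty$ otherwise. Its mean under $Q$ is bounded by (7), so it remains to check the level.

On a non-ambiguous cell, let $\gamma$ be the common value of $g$ on the intervals of positive $Q$-probability containing it. Put $\gamma=0$ where this is undefined. Define
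$$
\zeta=\inf\Big\{t:\prod_{s\le t}\gamma(Z_s)\ge1/\alpha\Big\},\qquad W=\mathbf 1\{\zeta<\infty\}\prod_{s\le\zeta}f(Z_s).
$$
Since $\zeta$ is a stopping time for the PITs, $\mathbb E_PW\le1$ for all $P\in\mathcal H$.

On $\{\tau=t\}$, either $\prod_{s\le t}f(Z_s)=0$, or $\gamma(Z_s)=g(I_s)$ for all $s\le t$ and hence $\zeta=t$. In both cases $W\ge\prod_{s\le t}f(Z_s)$. Averaging over $V$ gives $\mathbb E_P(W\mid I_1,I_2,\dots)\ge1/\alpha$ on $\{\tau<\infty\}$. Therefore $P(\tau<\infty)\le\alpha$.

This completes the proofs of Theorem 4.3 and Proposition 4.4. $\square$
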